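\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks

\begin{document}

\title{A Three-Halves Law for Cyclic Age of Information Scheduling in Large-Scale Status Update Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider open-loop cyclic scheduling of generate-at-will sources with heterogeneous random service times of finite variance and independent packet drops. Scalable designs choose transmission frequencies as if every source could be served periodically. We determine the worst-case order of the error in this idealization. Let $\delta$ be the ratio of the largest service time to the shortest target period, where a random service time $S$ counts as $\E[S^2]/\E[S]$. For every vector of periods that fills the link, one cyclic pattern keeps the mean age of information (AoI) of every source below $1+O(\delta^{3/2})$ times its periodic value, with an absolute constant. This order cannot be improved, even when all sources have the same service time distribution and drop probability. Consequently, for $N$ sources of bounded heterogeneity, the optimum weighted sum AoI of cyclic scheduling, which grows linearly in $N$, equals the value of an explicit convex program up to an additive $O(N^{-1/2})$. This error is tight in the worst case.
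\end{abstract}

\section{Introduction}
In a multi-source status update system, many sensors share one link to a monitor. The age of information (AoI) $\Delta_n(t)$ of source-$n$ is the time elapsed since the generation of its most recently received packet \cite{kaul}. In the generate-at-will (GAW) model, the scheduler picks the source that samples and transmits next. A cyclic scheduler does so by repeating a fixed pattern. It needs no feedback and only $O(1)$ operations per decision, which makes it attractive when there are thousands of sources \cite{eywa,gamgam}.

Akar, Liyanaarachchi and Ulukus \cite{akar} design such patterns in two stages, for heterogeneous service times and drop probabilities. A convex program, initialized under the hypothesis that each source is served periodically, selects the frequencies. A packet spreading algorithm then interleaves the sources. They point out that exact periodicity is usually impossible, because the sources get in each other's way, and they evaluate their design numerically. The journal version \cite{journal} adds a provably near-optimal scheduler for two sources. This leaves a basic question about large systems: \emph{how much AoI is necessarily lost because the sources cannot all be periodic at once?}

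We answer this question up to a constant factor, in terms of the ratio $\delta$ of the largest service time to the shortest period. For $N$ comparable sources, $\delta$ is of order $1/N$. Giving the sources independent random phases costs a fraction $O(\delta)$ of the AoI. The obvious obstruction, that a gap consists of whole packets, accounts only for a fraction of order $\delta^2$. We show that the worst case is of order $\delta^{3/2}$.

The closest earlier work concerns data broadcast, where the periodic bound is the square root bound of Ammar and Wong \cite{ammar}, extended to unequal lengths and errors in \cite{vaidya}. Approximation ratios of $9/8$ for unit lengths and $3$ for unequal lengths were obtained in \cite{barnoy} and \cite{ks}. The approximation scheme of \cite{ksy}, for unit lengths, comes within a factor $1+1/g$ of the bound when the messages form groups of at least $g$ identical ones. Perfectly periodic schedules with modified periods are studied in \cite{perfect,general}. For unit lengths, it was recently shown that deadlines of at least $m$ slots can be met at density $1-m^{-1+o(1)}$, and that the necessary density loss exceeds every fixed multiple of $1/m$ \cite{pinwheel}. This gives a relative AoI loss of $\delta^{1-o(1)}$, and it shows that meeting deadlines cannot by itself certify a loss below order $\delta$. To our knowledge, both of our bounds are new even for unit service times without drops.

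We make three contributions. 1) We prove a spreading theorem: for arbitrary packet lengths and numbers of appearances, some pattern makes the utilization-weighted squared coefficient of variation (scov) of the gaps $O(\delta^{3/2})$. 2) We deduce that the periodic AoI values can be approached within a factor $1+O(\delta^{3/2})$ for all sources simultaneously, whatever the drop probabilities. 3) We construct systems in which every pattern loses this much.

Our spreading algorithm is a random walk steered by semidefinite programs, an idea due to Bansal \cite{bansal}. It gradually localizes a distribution, in the spirit of \cite{eldan}. As in \cite{nikolov}, we bound the programs through their duals. Our dual estimate is modeled on reverse Lieb--Thirring inequalities, which bound a potential by its bound states \cite{damanik}. The converse is a quantitative relative of the Mirsky--Newman argument that arithmetic progressions with distinct differences cannot partition the integers.

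\section{System Model}\label{sec:model}
We use the model of \cite{akar}. The service times of source-$n$, $1\le n\le N$, have mean $s_n>0$, second moment $q_n<\infty$ and variance $v_n$. A source-$n$ packet is dropped with probability $p_n<1$ and delivered with probability $u_n=1-p_n$. All service times and drops are independent. A packet is generated when its service begins, and the link never idles. Given weights $w_n>0$ with sum one, the \emph{system AoI} is $\E[\Delta]=\sum_n w_n\E[\Delta_n]$, where $\E[\Delta_n]$ is the steady-state mean AoI of source-$n$.

A \emph{pattern} is a finite sequence of sources, repeated forever, in which source-$n$ appears $K_n\ge1$ times. Let $\Delta^*$ be the infimum of the system AoI over all patterns. The mean cycle length, the period of source-$n$ and its utilization are
\begin{equation}
L=\sum_n K_ns_n,\qquad T_n=\frac{L}{K_n},\qquad \tau_n=\frac{s_n}{T_n}.
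\end{equation}
For a set $\cA$ of sources, we write $\tau_\cA=\sum_{n\in\cA}\tau_n$. The \emph{work} of a set of packets is the sum of their mean service times. The \emph{gap} $g_{n,j}$ is the work of the packets after the $j$th appearance of source-$n$, up to and including its next appearance. The gaps of source-$n$ have average $T_n$ and scov
\begin{equation}
\sigma_n^2=\frac1{K_n}\sum_{j}\Big(\frac{g_{n,j}}{T_n}-1\Big)^2 .
\end{equation}
Sums over $j$ always run over one cycle.

More generally, a \emph{period vector} is any $T\in(0,\infty)^N$ with $\sum_n s_n/T_n=1$. It is a limit of period vectors of patterns, as one sees by taking $K_n=\lceil L_0/T_n\rceil$ with $L_0\to\infty$. Its \emph{granularity} is
\begin{equation}
\delta(T)=\frac{B}{\min_n T_n},\qquad B=\max_n\frac{q_n}{s_n}\ \ge\ \max_n s_n .
\end{equation}
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

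\section{Analytical Method}\label{sec:analysis}
We first separate the effect of the frequencies from that of the spreading. For a period vector $T$, define the \emph{periodic value} of source-$n$ by
\begin{equation}
\Lambda_n(T)=s_n+V(T)+\beta_nT_n,\qquad V(T)=\frac12\sum_m\frac{v_m}{T_m},\qquad \beta_n=\frac{1+p_n}{2u_n}.
\end{equation}
Note that $V(T)\le B/2$ and $\beta_n\ge1/2$. For two sources, the following decomposition appears in \cite{journal}.

\begin{lemma}\label{lem:aoi}
For a pattern with period vector $T$, we have $\E[\Delta_n]=\Lambda_n(T)+\beta_nT_n\epsilon_n$, where $\frac12u_n^3\sigma_n^2\le\epsilon_n\le\sigma_n^2$.
\end{lemma}
\begin{proof}
Let $Y$ be the steady-state time between consecutive deliveries of source-$n$. The mean AoI formula of \cite{gamgam,akar} can be written as $\E[\Delta_n]=s_n+\E[Y^2]/(2\E[Y])$. The interval $Y$ starts at a uniformly distributed appearance $j$. It covers an independent geometric number $J$ of gaps, with $\E[J]=1/u_n$ and $\E[J^2]=(1+p_n)/u_n^2$.

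Given $(j,J)$, the mean of $Y$ is $G=g_{n,j}+\dots+g_{n,j+J-1}$. Its conditional variance is the sum of the variances of the packets covered, which has expectation $\E[J]\sum_mK_mv_m/K_n=2V(T)T_n/u_n$. Since $\E[G\mid J]=JT_n$, we have $\E[Y]=T_n/u_n$, and therefore
\begin{equation}\label{eq:exact}
\E[\Delta_n]=s_n+V(T)+\frac{u_n}{2T_n}\E[G^2].
\end{equation}
Moreover, $\E[G^2]=T_n^2\E[J^2]+\E[(G-JT_n)^2]$. The last term is at most $T_n^2\sigma_n^2\E[J^2]$ by the Cauchy--Schwarz inequality. The event $J=1$ alone contributes $u_nT_n^2\sigma_n^2$ to it.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $\mathcal R$ be the closure of the set of vectors that are coordinatewise at least $(\E[\Delta_n])_n$ for some pattern. Then $\mathcal R$ is convex.
\end{lemma}
\begin{proof}
By \eqref{eq:exact},
\[
L(\E[\Delta_n]-s_n)=\frac12\sum_mK_mv_m+\frac{u_n}2\sum_j\E\big[(g_{n,j}+\dots+g_{n,j+J-1})^2\big].
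\]
Concatenate $k$ copies of one pattern and $k'$ copies of another. A summand changes only when its $J$ gaps reach one of the two junctions. The gaps are bounded and $J$ has a geometric tail, so the right-hand side is additive up to an error bounded independently of $k$ and $k'$. Letting $k,k'\to\infty$ in a suitable ratio gives any convex combination of the two AoI vectors.
\end{proof}

Next, let $\Lambda^*=\min_T\sum_nw_n\Lambda_n(T)$, which is a convex program in the utilizations. Its solution is
\begin{equation}\label{eq:Tstar}
T_n^*=\sqrt{\frac{v_n/2+\lambda s_n}{w_n\beta_n}},
\end{equation}
where $\lambda>-\min_n v_n/(2s_n)$ is the unique value for which $\sum_ns_n/T_n^*=1$. Indeed,
\[
w_n\beta_nT_n+\frac{v_n/2+\lambda s_n}{T_n}=2w_n\beta_nT_n^*+w_n\beta_n\frac{(T_n-T_n^*)^2}{T_n}.
\]
Summing over $n$ proves that $T^*$ is optimal. With Lemma~\ref{lem:aoi}, it also shows that every pattern satisfies
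\begin{equation}\label{eq:gap}
\E[\Delta]-\Lambda^*=\sum_nw_n\beta_n\Big(\frac{(T_n-T_n^*)^2}{T_n}+T_n\epsilon_n\Big)\ \ge\ 0 .
\end{equation}

\section{Per-Source and System AoI Optimization}\label{sec:opt}
\subsection{The Three-Halves Law}
By Lemma~\ref{lem:aoi}, the AoI vector of any pattern lies above $(\Lambda_n(T))_n$ for some period vector $T$. Our main result is that each of these vectors is nearly attainable when its granularity is small.

\begin{theorem}\label{thm:upper}
For every system as in Section~\ref{sec:model} and every period vector $T$, there is a pattern such that
\[
\E[\Delta_n]\le\big(1+C\delta(T)^{3/2}\big)\Lambda_n(T)\qquad\text{for all } n .
\]
In particular, $\Lambda^*\le\Delta^*\le\big(1+C\delta(T^*)^{3/2}\big)\Lambda^*$.
\end{theorem}

Since the guarantee holds source by source, it also applies to individual AoI constraints and to the largest mean AoI. The next theorem shows that its order is optimal, already for the system AoI.

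\begin{theorem}\label{thm:lower}
Fix a service time distribution with positive mean and finite variance, and a drop probability $p<1$, both common to all sources. For every sufficiently large $N$, there are weights, within a factor two of one another, such that $\delta(T^*)=\Theta(1/N)$ and
\[
\Delta^*\ge\big(1+c(1-p)^3N^{-3/2}\big)\Lambda^* .
\]
\end{theorem}

\begin{corollary}
Fix $\rho\ge2$, and consider the systems with $N$ sources in which all of $s_n$, $q_n$, $u_n$ and $Nw_n$ lie in $[1/\rho,\rho]$. As $N\to\infty$, we have $\Lambda^*=\Theta(N)$, and the supremum of $\Delta^*-\Lambda^*$ over these systems is $\Theta(N^{-1/2})$. The implied constants depend only on $\rho$.
\end{corollary}
\begin{proof}
For $\lambda\ge1$, formula \eqref{eq:Tstar} gives $\sum_ns_n/T_n^*=\Theta(\sqrt{N/\lambda})$. Hence $\lambda$, all the $T_n^*$ and $\Lambda^*$ are $\Theta(N)$. Apply Theorem~\ref{thm:upper}, and apply Theorem~\ref{thm:lower} with unit service times and $p=0$.
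\end{proof}

\subsection{Reduction to Packet Spreading}
Theorem~\ref{thm:upper} rests on the following result, proved in Section~\ref{sec:spread}. Its basic case is $\cH=\emptyset$. The set $\cH$ lets us protect sources whose importance is out of proportion to their utilization.

\begin{theorem}\label{thm:spread}
Let $s_n>0$ and integers $K_n\ge1$ be arbitrary, let $\eta=\max_ns_n/\min_nT_n$, and let $\cH$ be any set of sources. There is a random pattern, with exactly $K_n$ appearances of each source-$n$, such that
\[
\E\Big[\sum_{n\notin\cH}\tau_n\sigma_n^2\Big]\le C\big(\eta^{3/2}+\tau_\cH\,\eta\big),\qquad \E[\sigma_n^2]\le C\eta\quad\text{for } n\in\cH .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\delta=\delta(T)$ and $\tau_n=s_n/T_n$. It is enough to show that the vector $(\Lambda_n(T)+C\delta^{3/2}\beta_nT_n)_n$ lies in $\mathcal R$, since doubling $C$ then gives an actual pattern. The set $\mathcal R$ is closed, convex and upward closed. By separation, it suffices to prove for every probability vector $\alpha$ that
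\begin{equation}\label{eq:sep}
\inf_{\text{patterns}}\ \sum_n\alpha_n\frac{\E[\Delta_n]-\Lambda_n(T)}{\beta_nT_n}\le C\delta^{3/2}.
\end{equation}

Let $\cH=\{n:\alpha_n>2\tau_n\}$ and $\alpha_\cH=\sum_{n\in\cH}\alpha_n$, so that $\tau_\cH\le\alpha_\cH/2$. For $0\le\theta\le1/3$, speed up the sources in $\cH$ by passing to the period vector
\[
T_n'=T_n\,\frac{1+\theta\tau_\cH}{1+\theta\mathbf 1\{n\in\cH\}} .
\]
Then
\[
\sum_n\alpha_n\frac{T_n'}{T_n}=(1+\theta\tau_\cH)\Big(1-\frac{\theta\alpha_\cH}{1+\theta}\Big)\le1-\frac{\theta\alpha_\cH}4,\qquad
\frac{V(T')-V(T)}{\beta_nT_n}\le\frac{\theta B}{T_n}\le\theta\delta .
\]
Choose numbers $K_n$ whose period vector $T''$ is arbitrarily close to $T'$, with $T_n/2\le T_n''\le2T_n$. For these numbers, $\eta\le2\delta$ and $\tau''_\cH\le\alpha_\cH$, and $\alpha_n\le4\tau_n''$ for $n\notin\cH$. By Theorem~\ref{thm:spread}, some pattern has
\[
\sum_n\alpha_n\frac{T_n''}{T_n}\sigma_n^2\le C_1(\delta^{3/2}+\alpha_\cH\delta),
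\]
where $C_1$ is an absolute constant. By Lemma~\ref{lem:aoi}, the infimum in \eqref{eq:sep} is therefore at most
\[
\theta\delta-\theta\alpha_\cH/4+C_1(\delta^{3/2}+\alpha_\cH\delta).
\]
If $4C_1\delta\le1/3$, take $\theta=4C_1\delta$, which cancels the terms in $\alpha_\cH$. Otherwise $\delta\le C\delta^{3/2}$, and we take $\theta=0$.
\end{proof}

For the system AoI alone, no separation argument is needed. Suppose that $\delta=\delta(T^*)\le1$. Take $K_n=\lceil L_0/T_n^*\rceil$ with $L_0=\max_nT_n^*/\delta$, so that $|T_n/T_n^*-1|\le\delta$. By \eqref{eq:Tstar}, $w_n\beta_nT_n^*=\tau_n^*(\lambda+v_n/(2s_n))$, where $\tau_n^*=s_n/T_n^*$. Summing gives $\lambda\le\Lambda^*$, and we also have $B/2\le\min_nT_n^*/2\le\Lambda^*$. Thus $w_n\beta_nT_n^*\le2\Lambda^*\tau_n^*$. Now \eqref{eq:gap} and Theorem~\ref{thm:spread} with $\cH=\emptyset$ give a pattern with system AoI at most $(1+C\delta^{3/2})\Lambda^*$. Its size is at most $2N\max_nT_n^*/(\delta\min_nT_n^*)$.

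\section{Packet Spreading}\label{sec:spread}
In this section, we scale time so that $\max_ns_n=1$, and we write $T_0=\min_nT_n=1/\eta$.

\subsection{Timetables and Random Phases}\label{sec:phases}
A \emph{timetable} for a set $\cA$ of sources assigns real times $t_{n,j}$ to their packets, for $j\in\mathbb Z$. The times are nondecreasing in $j$ and satisfy $t_{n,j+K_n}=t_{n,j}+L$. We write $x_{n,j}=t_{n,j+1}-t_{n,j}$. Sorting the packets by time, with ties broken by $n$ and then by $j$, gives a cyclic order.

A \emph{discrepancy} of the timetable is a function $D$ that jumps up by $s_n$ at each $t_{n,j}$ and has slope $-\tau_\cA$ elsewhere. It is $L$-periodic and unique up to an additive constant. We write $\|D\|^2=\int_0^LD^2$. We will need a timetable for which both $\|D\|$ and the deviations $x_{n,j}-T_n$ are small.

The \emph{random phase} timetable is $t_{n,j}=(j+U_n)T_n$, with independent $U_n$ uniform on $[0,1]$. The number of source-$m$ packets in a fixed interval of length $x$ has mean $x/T_m$, and equals $\lfloor x/T_m\rfloor$ plus a Bernoulli variable. Its variance is thus at most $x/T_m$. Since $s_m\le1$,
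\begin{equation}\label{eq:phase}
\text{the work in the interval has mean }\tau_\cA x\text{ and variance at most }\tau_\cA x .
\end{equation}
For $n\in\cA$, the same holds for the interval $(t_{n,j},t_{n,j+1}]$ conditionally on $U_n$, because source-$n$ contributes exactly $s_n=\tau_nT_n$.

Using random phases for all sources gives $\E[\sigma_n^2]\le\eta$. This proves Theorem~\ref{thm:spread} when $T_0<2$, so we assume $T_0\ge2$ from now on. The deficit round robin spreading of \cite{akar} corresponds, up to tie-breaking, to equal phases.

\subsection{Choosing Correlated Displacements}
We will move all packets by small Gaussian steps of equal variance. Consecutive packets of a source should move almost together, while the effects of different sources on the discrepancy should cancel. The next lemma supplies such steps. Its bound does not depend on the number of packets.

Let $\mathcal I$ be a finite disjoint union of cycles, with sites $i=(n,j)$ for $j\in\mathbb Z/K_n\mathbb Z$. Let $\cL$ be the symmetric matrix defined by $z^\top\cL z=\sum_{n,j}(z_{n,j+1}-z_{n,j})^2$.

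\begin{lemma}\label{lem:sdp}
Let $A$ be a linear map from $\mathbb R^{\mathcal I}$ to a Hilbert space, and let $\kappa,d,\gamma>0$. Suppose that there are subspaces $\mathcal V_r$ of dimension at most $rd$, for $r=1,2,\dots$, such that every $\psi$ supported on a single cycle satisfies
\begin{equation}\label{eq:hyp}
\|A\psi\|\le\kappa\|\psi\|,\qquad \dist(A\psi,\mathcal V_r)\le\kappa r^{-3/2}\|\psi\| .
\end{equation}
Then there is a positive semidefinite matrix $X$ with unit diagonal such that
\[
\tr\big((A^*A+\gamma\cL)X\big)\le Cd\kappa(\sqrt\gamma+\kappa).
\]
\end{lemma}
\begin{proof}
Replacing $\gamma$ by $\max(\gamma,\kappa^2)$, we may assume that $W_0=\sqrt\gamma/\kappa\ge1$. The identity matrix is strictly feasible, so strong semidefinite duality applies. It therefore suffices to show that
\begin{equation}\label{eq:dual}
A^*A+\gamma\cL\succeq\diag(y)
\end{equation}
implies $\sum_iy_i\le Cd\kappa\sqrt\gamma$.

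\emph{Step 1: Test vectors.} For $W\in\{1,2,4,\dots\}$, let $\xi_W$ be the sum of three independent uniform variables on $\{0,\dots,W-1\}$. For $i=(n,j)$, let $\chi_{W,i}$ be the entrywise square root of the law of $(n,\,j+\xi_W\bmod K_n)$. This is a unit vector, and we claim that
\begin{equation}\label{eq:energy}
\chi_{W,i}^\top\cL\chi_{W,i}\le12/W^2 .
\end{equation}
The probability mass function of $\xi_W$ has second differences bounded in absolute value by $b=2/W^3$. Suppose that two adjacent values are $a$ and $a-h$, with $h>0$. Moving $k=\lceil h/b\rceil$ steps in the descending direction gives
\[
0\le a-kh+bk(k-1)/2\le a-kh/2 .
\]
Hence $a\ge h^2/(2b)$, and $(\sqrt a-\sqrt{a-h})^2\le h^2/a\le2b$. At most $3W$ adjacent pairs contribute, which proves \eqref{eq:energy} on $\mathbb Z$. By the triangle inequality in $\ell^2$, reduction modulo $K_n$ does not increase this sum.

\emph{Step 2: Few local averages of $y$ are large.} Put
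\[
Y_W(i)=\chi_{W,i}^\top\diag(y)\chi_{W,i}=\E[y_{n,j+\xi_W}],\qquad \theta_W=\frac{13\gamma}{W^2},\qquad \mathcal B_W=\{i:Y_W(i)>\theta_W\}.
\]
Suppose that $\mathcal B_W$ is nonempty. Greedily select $m\ge|\mathcal B_W|/(6W)$ of its sites so that any two on the same cycle are at cyclic distance at least $3W$. Their test vectors $\chi_1,\dots,\chi_m$ have disjoint and nonadjacent supports. They are thus orthonormal, and also orthogonal for the form $\diag(y)-\gamma\cL$. By \eqref{eq:dual} and \eqref{eq:energy}, every nonzero $\psi$ in their span satisfies
\[
\|A\psi\|^2>\mu\|\psi\|^2,\qquad \mu=\gamma/W^2 .
\]
Taking $\psi=\chi_1$ gives $\mu<\kappa^2$, that is, $W>W_0$.

The span has a subspace of dimension at least $m-rd$ whose image under $A$ is orthogonal to $\mathcal V_r$. Also, the sum $\sum_k\dist(A\chi_k,\mathcal V_r)^2$ is the same for every orthonormal basis of the span. Therefore
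\[
(m-rd)\mu\le\sum_{k=1}^m\dist(A\chi_k,\mathcal V_r)^2\le m\kappa^2r^{-3}.
\]
The choice $r=\lceil(2\kappa^2/\mu)^{1/3}\rceil$ gives $m\le2rd$. We conclude that
\begin{equation}\label{eq:bad}
\mathcal B_W=\emptyset\ \text{ for }W\le W_0,\qquad |\mathcal B_W|\le CdW(W/W_0)^{2/3}\ \text{ for }W>W_0 .
\end{equation}

\emph{Step 3: Summing over scales.} Let $F_W=\sum_i(Y_W(i)-\theta_W)_+$, so that $F_1=0$. The variable $\xi_{2W}$ is distributed as $\xi_W$ plus an independent integer. Hence $Y_{2W}$ is an average of cyclic shifts of $Y_W$. Using $Y_W\le\theta_W+(Y_W-\theta_W)_+$ and summing over $\mathcal B_{2W}$, we get
\[
F_{2W}\le F_W+\theta_W|\mathcal B_{2W}| .
\]
On the other hand, $F_W\ge\sum_iy_i-|\mathcal I|\theta_W$. Letting $W\to\infty$ and using \eqref{eq:bad}, with the sum taken over powers of two,
\[
\sum_iy_i\le C\gamma d\sum_{W>W_0}\frac{(W/W_0)^{2/3}}{W}\le\frac{C\gamma d}{W_0}=Cd\kappa\sqrt\gamma .\qedhere
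\]
\end{proof}

\subsection{Sources With Comparable Periods}
\begin{lemma}\label{lem:class}
Let $R\ge2$ and $\gamma>0$. Any set of sources with $R\le T_n<2R$ has a timetable, with a discrepancy $D$, such that
\[
\|D\|^2+\gamma\sum_{n,j}(x_{n,j}-T_n)^2\le CL\big(\sqrt{\gamma R}+\log R\big).
\]
\end{lemma}
\begin{proof}
Sums in this proof run over the given sources, so $\sum_ns_n\le2R$. We begin with each packet smeared almost uniformly over one period, which makes the discrepancy small. We then shrink the packets to points.

\emph{Step 1: Smeared packets.} Give packet $i=(n,j)$ the cell $[jT_n,(j+1)T_n]$ on the circle of length $L$. A real coordinate $z_i$ places it at
\[
t_i(z_i)=jT_n+\dist(z_i,2T_n\mathbb Z).
\]
This defines a timetable with $|x_{n,j}-T_n|\le|z_{n,j+1}-z_{n,j}|$. For $a\ge0$ and a standard Gaussian variable $\zeta$, let $\Psi_i(a,z_i)$ be the function
\[
t\longmapsto\Pr\big(t_i(z_i+\sqrt a\,\zeta)\le t\big)-\frac{t-jT_n}{T_n}
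\]
on the cell, extended by zero. Put
\[
D_{a,z}=\sum_{i=(n,j)}s_n\Psi_i(a,z_i),\qquad \Phi(a,z)=\|D_{a,z}\|^2+\gamma z^\top\cL z .
\]
The function $D_{0,z}$ agrees almost everywhere with a discrepancy of the timetable. So it suffices to find $z$ with $\Phi(0,z)\le CL(\sqrt{\gamma R}+\log R)$.

\emph{Step 2: The hypotheses of Lemma~\ref{lem:sdp}.} Fix $a\ge1$ and $z$. Translate the cell of $i$ to $[0,T_n]$, write $\omega_k=\pi k/T_n$, and let $\varphi_a$ be the centered Gaussian density of variance $a$. A cosine expansion of the density of $t_i(z_i+\sqrt a\,\zeta)$, followed by Poisson summation, gives
\begin{align}
\Psi_i(a,z_i)(t)&=\frac2\pi\sum_{k\ge1}\frac{e^{-a\omega_k^2/2}}k\cos(\omega_kz_i)\sin(\omega_kt),\label{eq:series}\\
H_i(t):=-\partial_{z_i}\Psi_i(a,z_i)(t)&=\frac2{T_n}\sum_{k\ge1}e^{-a\omega_k^2/2}\sin(\omega_kz_i)\sin(\omega_kt)\label{eq:sine}\\
&=\sum_{k\in\mathbb Z}\big(\varphi_a(t-z_i+2kT_n)-\varphi_a(t+z_i+2kT_n)\big).\label{eq:images}
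\end{align}
By \eqref{eq:sine}, $\|H_i\|^2\le\frac2{T_n}\sum_{k\ge1}e^{-a\omega_k^2}\le a^{-1/2}$. By \eqref{eq:images}, $\int_0^{T_n}|H_i''|\le2\int_{\mathbb R}|\varphi_a''|\le C/a$. Since $a\omega_k^2/2\ge k^2a/R^2$, the series also give, for $a\ge R^2$,
\begin{equation}\label{eq:decay}
|\Psi_i|\le Ce^{-a/R^2},\qquad \|H_i\|\le CR^{-1/2}e^{-a/R^2},\qquad \int_0^{T_n}|H_i''|\le CR^{-2}e^{-a/R^2}.
\end{equation}
The function $H_i$ vanishes at both ends of the cell, so $H_i'$ vanishes somewhere inside it. Thus $H_i$ is continuous on the circle, and the total variation $\TV(H_i')$, including the jumps at the two ends, is at most $2\int_0^{T_n}|H_i''|$. Set
\[
\ell=\min(\sqrt a,R),\qquad \kappa=C\ell^{-1/2}e^{-a/R^2},\qquad d=\lceil L/\ell\rceil\le2L/\ell .
\]
For a suitable constant in $\kappa$, we obtain $\|H_i\|\le\kappa$ and $\TV(H_i')\le\frac12\kappa\ell^{-3/2}$.

Define $A\psi=\sum_{i=(n,j)}s_n\psi_iH_i$. The cells of one source have disjoint interiors, which gives the first bound in \eqref{eq:hyp}. Let $\mathcal V_r$ consist of the continuous piecewise linear functions on a uniform mesh of the circle with $rd$ intervals. On an open mesh interval $I$, linear interpolation of $f=A\psi$ has pointwise error at most $(\ell/r)\TV_I(f')$. Each such interval meets at most two cells of a given source. For $\psi$ supported on source-$n$, it follows that
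\[
\dist(f,\mathcal V_r)^2\le\frac{\ell^3}{r^3}\sum_I\TV_I(f')^2\le\frac{2\ell^3}{r^3}\sum_j\psi_{n,j}^2\TV(H_{n,j}')^2\le\frac{\kappa^2}{r^3}\|\psi\|^2 .
\]
Lemma~\ref{lem:sdp} now provides $X\succeq0$ with unit diagonal such that
\begin{equation}\label{eq:rate}
\tr\big((A^*A+\gamma\cL)X\big)\le CL\,\Gamma(a),\qquad \Gamma(a)=\big(\sqrt\gamma\,\ell^{-3/2}+\ell^{-2}\big)e^{-a/R^2}.
\end{equation}
The function $\Gamma$ is decreasing, and $\int_1^\infty\Gamma(a)\,da\le C(\sqrt{\gamma R}+\log R)$.

\emph{Step 3: The walk.} Start from $z=0$ and $a_0=R^2(1+\log R)$. By \eqref{eq:decay} and $\sum_ns_n\le2R$, we have $\Phi(a_0,0)\le CL$. Divide $[1,a_0]$ into equal steps of length $h\le1/(R^2a_0)$. From the state $(a,z)$, move to $(a',z')=(a-h,\,z+\sqrt h\,\zeta)$, where $\zeta$ is now a centered Gaussian vector with the covariance $X$ of \eqref{eq:rate}.

Each $\zeta_i$ is standard Gaussian, so $\E[\Psi_i(a',z_i')]=\Psi_i(a,z_i)$, whatever the correlations. The cross terms therefore vanish, and
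\[
\E[\Phi(a',z')]-\Phi(a,z)=\E\|D_{a',z'}-D_{a,z}\|^2+\gamma h\tr(\cL X).
\]
For fixed $t$, the function $z_i\mapsto\Psi_i(a,z_i)(t)$ is a constant plus the convolution of $\varphi_a$ with an indicator function. Hence $\partial_a\Psi_i=\frac12\partial_{z_i}^2\Psi_i$ is bounded by an absolute constant for $a\ge1$. Taylor's theorem gives, on the cell of $i$,
\[
\big|\Psi_i(a',z_i')-\Psi_i(a,z_i)+\sqrt h\,\zeta_iH_i\big|\le Ch(1+\zeta_i^2).
\]
Almost every $t$ lies in exactly one cell of each source, so
\[
\E\|D_{a',z'}-D_{a,z}\|^2\le2h\tr(A^*AX)+CLR^2h^2 .
\]
Some outcome of the step thus increases $\Phi$ by at most $CL(h\Gamma(a)+R^2h^2)$. Choosing such an outcome at every step, we arrive at a vector $z$ with
\[
\Phi(1,z)\le CL\big(\sqrt{\gamma R}+\log R\big).
\]

\emph{Step 4: Removing the last smear.} Add one standard Gaussian variable $\zeta_n$ to all coordinates of source-$n$, independently for different sources, and set $a=0$. The term $z^\top\cL z$ is unchanged. The changes in the functions $\Psi_i$ have mean zero. They are independent for different sources, and their supports do not overlap within a source. Since the mean minimizes the mean square deviation,
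\[
\E\|\Psi_i(0,z_i+\zeta_n)-\Psi_i(1,z_i)\|^2\le\E\|\Psi_i(0,z_i+\zeta_n)-\Psi_i(0,z_i)\|^2\le\E|\zeta_n|\le1 .
\]
The expected increase in $\Phi$ is therefore at most $\sum_nK_ns_n^2\le L$.
\end{proof}

\subsection{Sources With Arbitrary Periods}
\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Let $\cA$ be the complement of $\cH$. We first construct a timetable for $\cA$, with a discrepancy $D$, such that
\begin{equation}\label{eq:goal}
\|D\|^2\le CL\sqrt{T_0},\qquad \frac1L\sum_{n\in\cA}\sum_js_n\Big(\frac{x_{n,j}}{T_n}-1\Big)^2\le CT_0^{-3/2}.
\end{equation}

\emph{Step 1: Slow sources.} Let $\cS=\{n\in\cA:T_n>T_0^{3/2}\}$. If $\cS$ is nonempty, order its packets by a random phase timetable. Keep this order, but change the times so that every source-$n$ packet follows its predecessor in the order by $s_n/\tau_\cS$. The new timetable has a discrepancy with values in $[-1,0]$. By \eqref{eq:phase}, each $x_{n,j}$ has mean $T_n$ and variance at most $T_n/\tau_\cS$. The expected contribution of $\cS$ to the second expression in \eqref{eq:goal} is thus at most
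\[
\sum_{n\in\cS}\frac{\tau_n}{\tau_\cS T_n}\le T_0^{-3/2}.
\]
Fix an outcome that satisfies this bound.

\emph{Step 2: The other sources in $\cA$.} Split them into the classes $R\le T_n<2R$, where $R=2^kT_0\le T_0^{3/2}$ and $k\ge0$. Apply Lemma~\ref{lem:class} to class $k$ with $\gamma=(T_0/R)^2$. We have
\[
\sqrt{\gamma R}=2^{-k/2}\sqrt{T_0}\ge T_0^{1/4}\ge c\log R .
\]
Hence class $k$ has a discrepancy of norm at most $C2^{-k/4}(L\sqrt{T_0})^{1/2}$, and it contributes at most $C2^{-k/2}T_0^{-3/2}$ to the second expression in \eqref{eq:goal}. Discrepancies add when timetables are merged. Summing the two geometric series proves \eqref{eq:goal}.

\emph{Step 3: Sorting.} Give the sources in $\cH$ random phases, and sort all packets to obtain the pattern. For $n\in\cA$, let $D_{n,j}$ be the value of $D$ halfway through the jump caused by packet $(n,j)$. Simultaneous jumps are taken in sorted order. This jump raises $D^3/3$ by $s_n(D_{n,j}^2+s_n^2/12)$. Between jumps, $D^3/3$ decreases at rate $\tau_\cA D^2$. Periodicity gives
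\begin{equation}\label{eq:sample}
\sum_{n\in\cA}\sum_js_nD_{n,j}^2\le\|D\|^2 .
\end{equation}

For $n\in\cA$, the packets of $\cA$ contribute $\tau_\cA x_{n,j}+D_{n,j+1}-D_{n,j}$ to the gap $g_{n,j}$. By \eqref{eq:phase}, the packets of $\cH$ contribute $\tau_\cH x_{n,j}+\xi_{n,j}$, where $\E[\xi_{n,j}^2]\le\tau_\cH x_{n,j}$. Thus
\[
g_{n,j}-T_n=(x_{n,j}-T_n)+(D_{n,j+1}-D_{n,j})+\xi_{n,j}.
\]
Using $\tau_n/K_n=s_n/L$, $\sum_jx_{n,j}=L$, \eqref{eq:goal} and \eqref{eq:sample}, we obtain
\[
\E\Big[\sum_{n\in\cA}\tau_n\sigma_n^2\Big]\le CT_0^{-3/2}+\frac{12\|D\|^2}{LT_0^2}+3\tau_\cH\sum_n\frac{s_n}{T_n^2}\le C\big(\eta^{3/2}+\tau_\cH\eta\big).
\]

For $n\in\cH$, we have almost surely $g_{n,j}-T_n=D(t_{n,j}+T_n)-D(t_{n,j})+\xi_{n,j}$, where $\E[\xi_{n,j}^2]\le T_n$. For a uniformly chosen $j$, the time $t_{n,j}$ is uniform on the circle. Therefore
\[
\E[\sigma_n^2]\le\frac{8\|D\|^2/L+2T_n}{T_n^2}\le C\eta .\qedhere
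\]
\end{proof}

The proof is an offline randomized algorithm, since its estimates hold in expectation when the steps are sampled. It solves a number of semidefinite programs that is polynomial in $1/\eta$, each with matrices of order at most $\sum_nK_n$. At run time, the scheduler only reads the stored pattern.

\section{A Worst-Case Example}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. The example has about $\sqrt N$ sources with distinct frequencies, while all other sources share one frequency. If the distinct sources are nearly periodic, each produces its own spectral line. A fully occupied link has no such lines, so the other sources must cancel them and cannot remain periodic.

\subsection{The System}
Scale time so that the common mean service time is one. Let $M=\lfloor\sqrt N\rfloor$ and $Q=N+0.3M$. Define
\[
f_m=\frac1Q\Big(1.2+\frac{m-1/2}{5M}\Big)\quad(1\le m\le M),\qquad f_n=\frac1Q\quad(M<n\le N).
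\]
Then $\sum_nf_n=1$. Take $w_n$ proportional to $f_n^2$, so that the weights are within a factor $1.4^2<2$ of one another. We have $w_n\beta_n=bf_n^2$ for some $b\ge cN$. By \eqref{eq:Tstar}, $T_n^*=1/f_n$. Hence $\delta(T^*)=\Theta(1/N)$, and $\Lambda^*=1+v_1/2+b\le2b$ for large $N$.

For any pattern, put
\[
\cE_n=\frac1L\sum_j(f_ng_{n,j}-1)^2=f_n^2\Big(\frac{(T_n-T_n^*)^2}{T_n}+T_n\sigma_n^2\Big),\qquad \cE=\sum_n\cE_n .
\]
By Lemma~\ref{lem:aoi} and \eqref{eq:gap}, $\E[\Delta]-\Lambda^*\ge\frac12(1-p)^3b\,\cE$. It remains to show that
\begin{equation}\label{eq:claim}
\cE\ge cN^{-3/2}.
\end{equation}
The pattern partitions the slots $\mathbb Z/L\mathbb Z$ among the sources. Repeating it does not change $\cE$, so we assume that $L\ge2Q$.

\subsection{Two Fourier Estimates}
Write $e(x)=e^{2\pi\mathrm ix}$, and let $\omega$ range over $L^{-1}\mathbb Z$. For a set $Z$ of slots, put $\widehat Z(\omega)=L^{-1}\sum_{t\in Z}e(-\omega t)$. Divide the band $\Omega=[1.2/Q,1.4/Q)$ into $M$ equal half-open bins $\Omega_1,\dots,\Omega_M$. The center of $\Omega_m$ is $f_m$.

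We use the large sieve inequality in its dual form \cite{montgomery}. It states that if the reals $x_r$ are pairwise at least $\varepsilon$ apart modulo one, then
\[
\sum_k\Big|\sum_rc_re(kx_r)\Big|^2\le(H+\varepsilon^{-1})\sum_r|c_r|^2,
\]
where $k$ runs over any $H$ consecutive integers.

Suppose that every half-open arc of length $Q$ in $\mathbb R/L\mathbb Z$ contains at most $\nu$ of the points $t_r$. Cut the circle into an even number of equal arcs of length between $Q/2$ and $Q$. Taking at most one point from every second arc splits the points into at most $2\nu$ families, each $Q/2$-separated. For every frequency interval $I$ of length at most $1/Q$, the large sieve and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:sieve}
\sum_{\omega\in I}\Big|\frac1L\sum_rc_re(-\omega t_r)\Big|^2\le\frac{C\nu}{QL}\sum_r|c_r|^2 .
\end{equation}

\begin{lemma}\label{lem:lines}
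Let $Z$ be a disjoint union of cyclic sequences of slots, with at most $\nu$ slots in every half-open arc of length $Q$. If $f\ge1/Q$, then
\[
\sum_{\omega\in\Omega}|e(\omega/f)-1|^2\,|\widehat Z(\omega)|^2\le\frac{C\nu}{QL}\sum_g\min\{1,(fg-1)^2\},
\]
where $g$ runs over the gaps of the individual sequences.
\end{lemma}
\begin{proof}
Let $t^+=t+g_t$ be the successor of $t$ in its own sequence. Then
\[
(e(-\omega/f)-1)\widehat Z(\omega)=\frac1L\sum_{t\in Z}\big(e(-\omega(t+1/f))-e(-\omega t^+)\big).
\]
For the terms with $|fg_t-1|>1$, apply \eqref{eq:sieve} to the two exponentials separately. Every other term equals
\[
e(-\omega t^+)\sum_{k\ge1}\frac{(2\pi\mathrm i\,\omega/f)^k}{k!}(fg_t-1)^k .
\]
Apply \eqref{eq:sieve} for each $k$, using $|\omega/f|\le2$ and $|fg_t-1|^k\le|fg_t-1|$. Then sum over $k$ by the triangle inequality.
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of \eqref{eq:claim}]
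\emph{Step 1: Removing short gaps.} For each $m\le M$, delete the appearances of source-$m$ whose preceding gap in the pattern is shorter than $1/(2f_m)$. At most $4L\cE_m$ appearances are deleted. If all of them are deleted, then $K_m>2f_mL$ and $\cE\ge f_m/2\ge c/N$, which proves \eqref{eq:claim}. We may thus assume that the remaining set $Z_m$ is nonempty. Its points are at least $1/(2f_m)$ apart, so \eqref{eq:sieve} applies to it with $\nu=3$.

Measure the gaps of $Z_m$ in units of $1/f_m$. Each such gap $x\ge1/2$ consists of $r\ge0$ short original gaps and one original gap $x'\ge1/2$. If $r=0$, then $(x-1)^2/x\le2(x'-1)^2$. If $r\ge1$, then $(x-1)^2/x\le x\le r/2+x'\le C(r+(x'-1)^2)$. Hence
\begin{equation}\label{eq:thin}
\cE_m':=\frac1L\sum_x\frac{(x-1)^2}x\le C\cE_m .
\end{equation}

\emph{Step 2: Each $Z_m$ is weak in the other bins.} For $\omega\in\Omega_k$ with $k\ne m$, we have $|k-m|/(14M)\le|\omega/f_m-1|\le1/6$. So $|e(\omega/f_m)-1|\ge c|k-m|/M$. Also, $\min\{1,(x-1)^2\}\le2(x-1)^2/x$. Lemma~\ref{lem:lines} and \eqref{eq:thin} yield
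\begin{equation}\label{eq:off}
\sum_{k\ne m}(k-m)^2\sum_{\omega\in\Omega_k}|\widehat Z_m(\omega)|^2\le\frac{CM^2}Q\cE_m .
\end{equation}

\emph{Step 3: Each $Z_m$ is strong in its own bin.} Let $\vartheta(t)$ be an integer at the points of $Z_m$ and increase linearly by one across each gap. The function $\phi=e(\vartheta)$ is $L$-periodic and Lipschitz, and it equals one on $Z_m$. Write $\phi(t)=\sum_\omega\widehat\phi(\omega)e(\omega t)$, an absolutely convergent series. By Parseval's identity,
\[
\sum_\omega|\widehat\phi(\omega)|^2=1,\qquad
\sum_\omega(\omega-f_m)^2|\widehat\phi(\omega)|^2=\frac1L\int_0^L(\vartheta'-f_m)^2=f_m\cE_m' .
\]
The average of $\vartheta'$ is $|Z_m|/L$, so
\begin{equation}\label{eq:pair}
f_m-\sqrt{f_m\cE_m'}\le\frac{|Z_m|}L=\frac1L\sum_{t\in Z_m}\phi(t)=\sum_\omega\widehat\phi(\omega)\overline{\widehat Z_m(\omega)} .
\end{equation}
By \eqref{eq:sieve}, the sum of $|\widehat Z_m|^2$ over any interval of length $1/Q$ is at most $C/Q^2$. Outside $\Omega_m$, we have $|\omega-f_m|\ge1/(10MQ)$. Summing over consecutive intervals gives
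\[
\sum_{\omega\notin\Omega_m}\frac{|\widehat Z_m(\omega)|^2}{(\omega-f_m)^2}\le CM^2 .
\]
Apply the Cauchy--Schwarz inequality in \eqref{eq:pair}, separately inside and outside $\Omega_m$. This gives
\[
f_m\le\Big(\sum_{\omega\in\Omega_m}|\widehat Z_m(\omega)|^2\Big)^{1/2}+CM\sqrt{f_m\cE_m'},
\]
and therefore
\begin{equation}\label{eq:own}
\frac1{Q^2}\le2\sum_{\omega\in\Omega_m}|\widehat Z_m(\omega)|^2+\frac{CM^2}Q\cE_m .
\end{equation}

\emph{Step 4: The remaining slots are weak in the band.} Let $Z_0$ be the set of slots outside $Z_1\cup\dots\cup Z_M$. It consists of the slots of the sources $n>M$ and of at most $4L\cE$ deleted slots. Any set of slots admits $\nu=\lceil Q\rceil$, and $|e(\omega Q)-1|\ge1$ on $\Omega$. Apply Lemma~\ref{lem:lines} with $f=1/Q$ to the first part, and apply \eqref{eq:sieve} to the second. We get
\begin{equation}\label{eq:rest}
\sum_{\omega\in\Omega}|\widehat Z_0(\omega)|^2\le C\cE .
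\end{equation}

\emph{Step 5: Cancellation.} The sets $Z_0,\dots,Z_M$ partition the slots, and $\Omega\subset(0,1)$. Thus $\sum_{m=0}^M\widehat Z_m=0$ on $\Omega$. For $\omega\in\Omega_k$, the Cauchy--Schwarz inequality and the convergence of $\sum_{r\ge1}r^{-2}$ give
\[
|\widehat Z_k(\omega)|^2\le C\Big(|\widehat Z_0(\omega)|^2+\sum_{m=1}^M(k-m)^2|\widehat Z_m(\omega)|^2\Big).
\]
Sum over $\omega\in\Omega_k$ and over $k$, and use \eqref{eq:off}, \eqref{eq:own} and \eqref{eq:rest}. The result is
\[
\frac M{Q^2}\le C\Big(1+\frac{M^2}Q\Big)\cE .
\]
Since $M=\lfloor\sqrt N\rfloor$ and $N\le Q\le2N$, this proves \eqref{eq:claim} and Theorem~\ref{thm:lower}.
\end{proof}

For unit deterministic service times without drops, this converse holds for every non-idling scheduler, including age-aware ones. Fix $N$, and consider a sample path whose average system AoI over the first $H$ slots stays bounded along a sequence $H\to\infty$. The cost of a gap is quadratic in its length, so all ages in these slots are $O(\sqrt H)$. Appending one round of all sources gives a pattern whose total cost per cycle exceeds that of the first $H$ slots by at most $O(\sqrt H)$. The lower limit of the average is therefore at least $\Delta^*$.

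\section{Summary}
We have determined how accurate the periodic service hypothesis behind scalable cyclic schedulers can be made. With heterogeneous random service times and independent drops, all sources can simultaneously come within a factor $1+O(\delta^{3/2})$ of their periodic AoI values, and in some systems every pattern loses this order. For $N$ sources of bounded heterogeneity, the solution of one scalar equation thus gives the optimum cyclic system AoI up to an additive error of worst-case order $N^{-1/2}$. We have not optimized the constants, and our offline construction is much more expensive than deficit round robin. It remains open whether the same order can be reached in nearly linear time.

\end{document}
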